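# The Number of Measurements for $l_q\ (0<q\le1)$ Synthesis with Frames as a Function of $q$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $m_k(D,q)$ be the least number of linear measurements with which $l_q$-synthesis exactly recovers every signal that is $k$-sparse in a real frame $D$. For a basis, this number is nondecreasing in $q$. We prove that for every frame it is a step function of $q$, and that at each $q<1$ it exceeds its lower limit by at most $k$. Conversely, fix $k\ge2$ and $0<a<1$. Every integer-valued lower semicontinuous step function on $(a,1]$ with maximum $d\ge2$ equals $m_k(D,\cdot)$ there for some Parseval frame of $\mathbb R^d$, provided that its values are at least $C\log d$ and distinct values differ by at least $C$. The constant $C$ depends only on $k$, $a$, the breakpoints and the ordering of the values. In particular, there are frames for which $l_1$-synthesis succeeds with $O(\log d)$ Gaussian measurements, while for every $q\in(a,1)$, $l_q$-synthesis fails for every matrix with fewer than $d$ rows.

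**Key words:** *compressed sensing, frames, $l_q$-synthesis, null space property, number of measurements*

**Mathematics Subject Classification:** *94A12, 42C15, 90C26*

## 1 Introduction

Compressed sensing [1, 6] reconstructs a vector $x\in\mathbb R^d$ with few nonzero entries from data $y=Ax$, where $A\in\mathbb R^{m\times d}$ and $m$ is much smaller than $d$. A standard family of decoders is

$$\min_{x\in\mathbb R^d}\|x\|_q^q\quad\text{subject to}\quad Ax=y,\qquad 0<q\le1. \tag{1.1}$$

The problem is convex only for $q=1$. The reason to consider $q<1$ is that it can save measurements. Gribonval and Nielsen [10] proved that if (1.1) recovers all $k$-sparse vectors at one exponent, then it does so at every smaller exponent. Chen and Gu [4] refined this monotonicity. Upper and lower bounds for the number of measurements are given in [3, 8].

Many signals are sparse only in a redundant dictionary, or frame, $D\in\mathbb R^{d\times n}$ of rank $d$. This means that $x=Dz$ with $z$ sparse. The $l_q$-synthesis method computes a solution $\hat z$ of

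$$\min_{z\in\mathbb R^n}\|z\|_q^q\quad\text{subject to}\quad ADz=y \tag{1.2}$$

and returns $D\hat z$. It recovers $x$ if $D\hat z=x$ for every solution. The coefficients $z$ need not be recovered.

For $q=1$, random matrices with few rows succeed when $D$ has a restricted isometry property [13] or the classical null space property [2]. Sampling rates for individual signals are studied in [11]. Chen, Wang and Wang [5] characterized the recovery of all $k$-sparse signals by a dictionary null space property, and showed that some frames allow no undersampling at all. Wu and Zhong [18] developed the corresponding property $D$-NSP$_q$ for $0<q\le1$, together with a strong version that gives stable recovery. Their motivation is the advantage of $q<1$ in (1.1).

This leads to a question about the frame alone. Put

$$m_k(D,q)=\min\{m:\ \text{some }A\in\mathbb R^{m\times d}\text{ satisfies the }D\text{-NSP}_q\text{ of order }k\}. \tag{1.3}$$

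*How can $m_k(D,q)$ depend on $q$? Can nonconvex synthesis need more measurements than convex synthesis, even when the matrix is redesigned for each exponent?*

Smaller exponents are known to lose in some nonuniform problems. Peng, Yue and Li [12, Example 1] exhibit one linear system whose sparsest solution is found at $q=1$ but not at $q=0.8$. Wang, Xu and Tang [16] show that $q=1$ can be better for Gaussian matrices when the support and signs are fixed. Those results concern a given matrix or ensemble and a restricted set of signals. In their setting the quantity (1.3) is still monotone, by [10].

We obtain two results about (1.3). For every frame, $m_k(D,\cdot)$ is a step function which is lower semicontinuous on $(0,1)$ up to an additive error $k$. Conversely, for $k\ge2$ and $0<a<1$, every lower semicontinuous step function on $(a,1]$ is attained exactly, provided that its values are well separated and lie above a logarithmic floor. Thus one isolated exponent may need only $O(\log d)$ measurements while all other exponents in $(a,1]$ need $d$. In contrast, no isolated exponent below $1$ can be much worse than its neighbours. For $k\ge4$, the frames can be taken unit-norm and well conditioned, with coherence $O(1/k)$.

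Section 2 contains the definitions and the lemmas used in the construction. Section 3 proves the two theorems and their consequences, and Section 4 concludes.

## 2 Preliminaries

All spaces are real. We write $\Sigma_k$ for the set of vectors with at most $k$ nonzero entries, and $z_T$ for the vector that agrees with $z$ on $T$ and vanishes elsewhere. The frame bounds of $D$ are bounds for the eigenvalues of $DD^{\mathsf T}$, and $D$ is Parseval if $DD^{\mathsf T}=I$. The coherence of a unit-norm frame is the largest absolute inner product of two distinct columns. A *step function* is constant on each part of a finite partition of its domain into points and intervals.

For a subspace $K$ and a frame $D$, let

$$\operatorname{dist}_q(z,K)=\min_{u\in K}\|z-u\|_q^q,\qquad \Gamma_q(x)=\min_{Dz=x}\|z\|_q^q .$$

A minimizer in the second formula is an *optimal representation* of $x$. We often use the $q$-triangle inequality and its consequence

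$$\|y-g\|_q^q\ge\|y\|_q^q+\|g\|_q^q-2\|g_T\|_q^q\qquad\text{if }\operatorname{supp}y\subseteq T. \tag{2.1}$$

**Definition 2.1** ([5, 18])**.** The matrix $A$ satisfies the $k$-$D$-NSP$_q$ if, for every $|T|\le k$ and every $v\in\ker AD$ with $Dv\ne0$, there is $u\in\ker D$ such that $\|v_T+u\|_q^q<\|v_{T^c}\|_q^q$. It satisfies the $k$-$D$-SNSP$_q$ if there is $c>0$ such that, for every $|T|\le k$ and $v\in\ker AD$, some $u\in\ker D$ gives
$$\|v_{T^c}\|_q^q-\|v_T+u\|_q^q\ge c\|Dv\|_2^q.$$

As in [5] and in the proofs of [18], $u$ may depend on $v$. By [18, Theorem 3.1], the $k$-$D$-NSP$_q$ holds exactly when (1.2) recovers every signal in $D\Sigma_k$. Equivalently,

$$\Gamma_q(x+h)>\Gamma_q(x)\qquad\text{for all }x\in D\Sigma_k,\ h\in\ker A\setminus\{0\}. \tag{2.2}$$

The strong property also gives stable recovery of compressible signals from noisy data [18, Theorem 3.2]. We will verify it directly, by proving

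$$\|z-v\|_q^q\ge\operatorname{dist}_q(z,\ker D)+c\|Dv\|_2^q\qquad(z\in\Sigma_k,\ v\in\ker AD). \tag{2.3}$$

Taking $z=v_T$ shows that (2.3) implies the $k$-$D$-SNSP$_q$.

The next two lemmas are standard.

**Lemma 2.2.** *A feasible problem $\min\{\|z\|_q^q:Bz=y\}$ has a minimizer whose support indexes linearly independent columns of $B$. If $q<1$, every minimizer has this property.*

*Proof.* Let $z$ be a minimizer, and suppose that $0\ne g\in\ker B$ is supported in $\operatorname{supp}z$. The function $t\mapsto\|z+tg\|_q^q$ is concave on the largest interval around $0$ on which no entry changes sign, and strictly concave if $q<1$. Hence $q=1$ and the function is constant there. A finite endpoint gives a minimizer with smaller support. □

Call a vector $g$ *$N$-flat* if $\|g\|_1\ge4N\|g\|_\infty$.

**Lemma 2.3.** *Let $N\ge1$ and $n\ge2$ be integers.*

*(a) If $g$ is $N$-flat, $y\in\Sigma_N$ and $0<q\le1$, then $\|y-g\|_q^q\ge\|y\|_q^q+\frac12\|g\|_q^q$.*

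*(b) For $r=\lceil64N^2\log n\rceil$, there is $\Phi\in\{\pm1\}^{r\times n}$ such that*
$$\|e\|_\infty\le\|\Phi e\|_\infty+\frac{\|e\|_1}{4N}\qquad(e\in\mathbb R^n).$$

*Proof.* For $g\ne0$ we have $\|g\|_q^q\ge\|g\|_1\|g\|_\infty^{q-1}\ge4N\|g\|_\infty^q$, so (a) follows from (2.1).

For (b), choose independent random signs. By Hoeffding's inequality, two given columns have absolute inner product greater than $r/(4N)$ with probability at most $2n^{-2}$. So some $\Phi$ has no such pair. Every entry of $r^{-1}\Phi^{\mathsf T}\Phi e$ then differs from the corresponding entry of $e$ by at most $\|e\|_1/(4N)$, and has modulus at most $\|\Phi e\|_\infty$. □

The following lemma will let us measure many coordinates using rows that are already needed for another purpose. This is what makes the final count exact.

**Lemma 2.4.** *Let $0<a<1$, $N\ge1$ and $n\ge2$. There are $n_0\le C(a,N)\log n$, a vector $\theta\in\mathbb R^{n_0}$ with positive entries, and a linear map $\Psi:\mathbb R^n\to\mathbb R^{n_0}$ such that, for every $e\in\mathbb R^n$, the vector $(\Psi e,e)$ is $N$-flat and*

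$$\|t\theta-\Psi e\|_q^q\ge\|t\theta\|_q^q-\tfrac14(\|e\|_1/N)^q\qquad(t\in\mathbb R,\ a\le q\le1). \tag{2.4}$$

*Proof.* Take $\Phi$ from Lemma 2.3. Put $\varepsilon=32^{-1/a}/N$, $R=\lceil2N/\varepsilon\rceil$ and $n_0=2Rr$. Let $b_1,\dots,b_{Rr}$ list the entries of $\varepsilon\Phi e$, each $R$ times, and define
$$(\Psi e)_{2j-1}=b_j,\qquad(\Psi e)_{2j}=-b_j,\qquad\theta_{2j-1}=\theta_{2j}=2^{-j/a}.$$
Then $\|\Psi e\|_1\ge4N\|\Phi e\|_\infty$ and $\|\Psi e\|_\infty\le\|\Phi e\|_\infty$. Lemma 2.3(b) now gives flatness.

Put $b=\max_j|b_j|$ and $t_j=|t|2^{-j/a}$. We may assume $b>0$. The loss on the $j$th pair of coordinates is
$$2t_j^q-|t_j-b_j|^q-|t_j+b_j|^q.$$
If $t_j\le b$, it is at most $2t_j^q$. If $t_j>b$, it is at most $2t_j^{q-2}b^2$, because
$$(1-x)^q+(1+x)^q\ge2(1-x^2)^{q/2}\ge2(1-x^2)\qquad(|x|\le1).$$
Each of these two families of bounds, arranged in decreasing order, is a geometric progression with first term at most $2b^q$ and ratio at most $1/2$. The total loss is therefore at most
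$$8b^q\le8(\varepsilon\|e\|_1)^q\le\tfrac14(\|e\|_1/N)^q.\qquad\square$$

To normalize our frames, we use the Gram matrix construction of Saunderson, Chandrasekaran, Parrilo and Willsky [14, Theorem 4.2], keeping track of the constants.

**Lemma 2.5.** *Let $K\subset\mathbb R^n$ be a subspace of codimension $d$ on which $\|u\|_\infty^2\le\lambda\|u\|_2^2$, where $\lambda\le3/8$. Then $K$ is the kernel of a unit-norm frame $D\in\mathbb R^{d\times n}$ with frame bounds $1/3$ and $3$ and coherence at most $5\lambda$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $K$, and let $P=I-\Pi$. Since $\Pi_{ii}\le\lambda$, we have
$$\tfrac{25}{64}\le P_{ii}^2\le1,\qquad\sum_{j\ne i}P_{ij}^2=\Pi_{ii}(1-\Pi_{ii})\le\tfrac{15}{64}.$$
The map $x\mapsto\big((1-\sum_{j\ne i}P_{ij}^2x_j)/P_{ii}^2\big)_i$ therefore sends $[2/5,64/25]^n$ into itself. Let $x$ be a fixed point and $\Delta=\operatorname{diag}(x)$. Then $P\Delta P$ has unit diagonal.

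Write $P=Q^{\mathsf T}Q$ with $QQ^{\mathsf T}=I_d$, and set $D=(Q\Delta Q^{\mathsf T})^{1/2}Q$. Then $\ker D=K$, $D^{\mathsf T}D=P\Delta P$ and $DD^{\mathsf T}=Q\Delta Q^{\mathsf T}$. This gives the column norms and the frame bounds. Finally, $\Delta'=\Delta-\frac32I$ has norm at most $1.1$, and for $i\ne j$,
$$|(P\Delta P)_{ij}|=\big|-(\tfrac32+\Delta'_{ii}+\Delta'_{jj})\Pi_{ij}+(\Pi\Delta'\Pi)_{ij}\big|\le4.8\lambda.\qquad\square$$

Our main tool is a subspace in which best $l_q$ approximations of sparse vectors leave a given hyperplane only for prescribed exponents. Fix $k\ge2$ and $0<a<1$, and put $\kappa=2\lfloor k/2\rfloor-1$.

**Definition 2.6.** Let $J\subseteq I\subseteq(a,1]$. An *$(I,J)$-switch* consists of a subspace $V$ of a finite-dimensional coordinate space $\mathbb R^G$, a linear functional $\tau$ on $V$ with kernel $V^0$, and a countable set of $k$-sparse *test vectors* in $\mathbb R^G$, with the following properties.

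- **(S1)** For $v\in V$, we have $|\tau(v)|\le\|v\|_\infty$ and $\kappa\|v\|_\infty^2\le\|v\|_2^2$.
- **(S2)** Let $q\in(a,1]$ and $z\in\Sigma_k$. If $q\notin I$ or $z\in\Sigma_{k-1}$, then
$$\|z-v\|_q^q\ge\operatorname{dist}_q(z,V^0)+|\tau(v)|^q\qquad(v\in V).$$
- **(S3)** For each $q\in J$, some test vector $z$ and some $v\in V$ satisfy
$$\|z-v\|_q^q+|\tau(v)|^q<\operatorname{dist}_q(z,V^0).$$

**Lemma 2.7.** *An $(I,J)$-switch exists in each of the following cases:*

*(a) $I=J=(b_1,b_2)$, where $a\le b_1<b_2\le1$;*

*(b) $I=(b,1]$ and $J=\{1\}$, where $a\le b<1$.*

*Proof.* (a) Put
$$\alpha=2^{1/b_1},\quad\beta=2^{1/b_2},\quad\rho=\alpha\beta,\quad k_1=\lfloor k/2\rfloor,\quad k_2=\lceil k/2\rceil .$$
Choose an integer $M\ge2k\rho$, and let $\Lambda=(2M(\alpha+\beta))^{1/b_1}$. The space $V$ has four parameters $p_1,u_1,p_2,u_2$, and $\tau=u_1-u_2$. Its coordinates are the following linear forms, where $\nu=1,2$.

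| Group | Coordinates |
|---|---|
| $1_\nu$ | $\Lambda p_\nu$, repeated $2k_\nu-1$ times |
| $2_\nu$ | $\alpha(p_\nu-u_\nu)$ and $\beta(p_\nu-u_\nu)$, each repeated $2M$ times |
| $3_\nu$ | $\rho u_\nu$, repeated $M$ times, and $u_\nu$, repeated $4M$ times |
| $4$ | $\alpha\tau$ and $\beta\tau$, each repeated $2M-1$ times |

Every form occurs at least $\kappa$ times and $\alpha\ge1$, so (S1) holds.

The sums of the $q$th powers of the coefficients in groups $2_\nu$, $3_\nu$ and $4$ are, respectively,
$$U=2M(\alpha^q+\beta^q),\qquad W=M(\rho^q+4),\qquad L=U-\alpha^q-\beta^q .$$
Since $W-U=M(\alpha^q-2)(\beta^q-2)$, we have $W<U$ exactly when $q\in I$. Using $\alpha^q+\beta^q\le\rho^q+1$, we also obtain

$$W\ge5M,\qquad4M\le U\le2W-6M,\qquad U-M\le L\le U-2. \tag{2.5}$$

Write $F(p_1,u_1,p_2,u_2)=\|z-v\|_q^q$. If $z$ is supported in groups $1_1$ and $1_2$, then

$$F=\sum_{\nu=1}^2\Big(F_\nu(p_\nu)+U|p_\nu-u_\nu|^q+W|u_\nu|^q\Big)+L|\tau|^q, \tag{2.6}$$

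where $F_\nu$ is the contribution of group $1_\nu$.

*Verification of (S2).* Suppose first that $z$ has at least $k_\nu$ nonzero entries in group $1_\nu$ for both $\nu$. Then (2.6) applies and $z\notin\Sigma_{k-1}$. So $q\notin I$ and $W\ge U$. The $q$-triangle inequality gives $F\ge F(p_1,0,p_2,0)+L|\tau|^q$, as required.

Otherwise, say that $z$ has fewer than $k_2$ nonzero entries in group $1_2$; the other case is the same with the indices exchanged. We bound $F-F(p_1,0,0,0)$ group by group.

- Group $1_1$ contributes zero. Group $1_2$ contributes a nonnegative amount, by (2.1).
- Group $2_1$ contributes at least $-U|u_1|^q$, by the $q$-triangle inequality.
- By (2.1) and $2k\rho\le M$, group $2_2$ contributes at least $(U-M)|p_2-u_2|^q\ge0$. Likewise, group $3_\nu$ contributes at least $(W-M)|u_\nu|^q$, and group $4$ at least $(L-M)|\tau|^q$.

Let $X=\max\{0,U-W+M\}$. By (2.5), $W-M\ge X$ and $L-M\ge X+1$. Hence
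$$F-F(p_1,0,0,0)\ge X|u_2|^q+(X+1)|\tau|^q-X|u_1|^q\ge|\tau|^q.$$

*Verification of (S3).* For $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, put $t_1=1$ and $t_2=1+\varepsilon$. The corresponding test vector has $k_\nu$ entries equal to $\Lambda t_\nu$ in group $1_\nu$, for $\nu=1,2$, and vanishes elsewhere.

Fix $q\in I$. Then $q<1$, $W<U$ and $\Lambda^q\ge U$. Thus
$$F_\nu(p)=\Lambda^q\big(k_\nu|p-t_\nu|^q+(k_\nu-1)|p|^q\big)\ge F_\nu(t_\nu)+U|p-t_\nu|^q .$$
Put $F_*=F_1(t_1)+F_2(t_2)$. On $V^0$ we have $u_1=u_2=u$, and (2.6) gives
$$F\ge F_*+U|u-1|^q+U|u-1-\varepsilon|^q+2W|u|^q .$$
The right side is concave between its breakpoints $0,1,1+\varepsilon$ and increases away from $[0,1+\varepsilon]$. Its minimum is attained at a breakpoint. So, for small $\varepsilon$,
$$\operatorname{dist}_q(z,V^0)\ge F_*+\min\{2U,\,2W+U\varepsilon^q\}=F_*+2W+U\varepsilon^q .$$
On the other hand, the choice $p_\nu=u_\nu=t_\nu$ gives
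$$F+|\tau|^q\le F_*+2W+W\varepsilon+(U-1)\varepsilon^q .$$
This is strictly smaller once $W\varepsilon<\varepsilon^q$, which holds for small $\varepsilon$ because $q<1$.

(b) Choose $\gamma$ with $2^{-1/b}<\gamma<1/2$. Then choose $\Lambda\ge1$ with $\Lambda^a(2\gamma^b-1)\ge1$ and $\Lambda(1-2\gamma)>1$. Let $V$ consist of the vectors
$$v=\Lambda t\,(1,\dots,1,\gamma,\gamma)\in\mathbb R^{2k+1},\qquad\tau(v)=t.$$
Then $V^0=\{0\}$ and (S1) holds. By (2.1),
$$\|z-v\|_q^q-\|z\|_q^q\ge\Lambda^q\big(2k-1+2\gamma^q-2|\operatorname{supp}z|\big)|t|^q ,$$
which gives (S2). For (S3), let $z$ equal $\Lambda$ on the first $k$ coordinates and vanish elsewhere. With $t=1$ we get $\|z-v\|_1+1=\Lambda(k-1+2\gamma)+1<\|z\|_1$. □

## 3 Main Results

We begin with the restrictions that hold for every frame.

**Theorem 3.1.** *For every frame $D$ and every $k\ge1$, the function $m_k(D,\cdot)$ is a step function on $(0,1]$. Moreover,*

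$$m_k(D,q_0)\le\liminf_{q\to q_0}m_k(D,q)+k\qquad(0<q_0<1). \tag{3.1}$$

*Proof.* By Wilkie's theorem [17], every subset of $\mathbb R$ that is first-order definable with parameters in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. Since $|t|^q=\exp(q\log|t|)$ for $t\ne0$, Definition 2.1 shows that each set $\{q:m_k(D,q)\le m\}$ is definable. Also $m_k(D,q)\le d$. This proves the first assertion.

Let $m$ be the lower limit in (3.1). We may assume $m+k<d$. Choose $q_i\to q_0$ and subspaces $Z_i\subseteq\mathbb R^d$ of dimension $d-m$ such that (2.2) holds at $q_i$ with $\ker A=Z_i$. After passing to a subsequence, $Z_i$ converges in the Grassmannian to a subspace $Z$.

By Lemma 2.2, $\Gamma_q(x)$ is the minimum of $\|D_S^{-1}x\|_q^q$ over the invertible $d\times d$ column submatrices $D_S$. It is therefore jointly continuous in $q$ and $x$, and

$$\Gamma_{q_0}(x+h)\ge\Gamma_{q_0}(x)\qquad(x\in D\Sigma_k,\ h\in Z). \tag{3.2}$$

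We show that $k$ further measurements remove all cases of equality. Let $A$ have kernel $Z$. Suppose that equality holds in (3.2), with $x\in\operatorname{range}D_T$ and $|T|\le k$. An optimal representation of $x+h$ then solves (1.2) with $y=Ax$ and $q=q_0$. Let $S$ be its support. Since $q_0<1$, Lemma 2.2 shows that $AD_S$ is injective. Hence
$$h=D_S(AD_S)^+Ax-x,$$
where $^+$ denotes the pseudoinverse and the first term is zero if $S$ is empty.

For fixed $S$ and $T$, these vectors $h$ lie in a subspace of $Z$ of dimension at most $k$. There are finitely many pairs $(S,T)$, so a generic subspace $Z'\subset Z$ of codimension $k$ in $Z$ meets each of these subspaces only at $0$. A matrix with $m+k$ rows and kernel $Z'$ satisfies (2.2). □

The restriction $q_0<1$ cannot be removed.

**Proposition 3.2.** *For $k\ge1$ and $d\ge10k$, there is a frame $D\in\mathbb R^{d\times(d+1)}$ with $m_k(D,1)=d$ and $m_k(D,q)\le C(k)\log d$ for all $q<1$.*

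*Proof.* Put $n'=d-2k+2$. Let $\ker D$ be spanned by $v=(\mathbf 1_{2k-1},\mathbf 1_{n'}/n')$, where $\mathbf 1$ denotes an all-ones vector.

Let $z$ be the indicator of the first $k$ coordinates, and let $x=Dz$. Since $\|z-tv\|_1=k|1-t|+k|t|$, the vector $z-v/2$ is an optimal representation of $x$ at $q=1$. It has no zero entry, so $\Gamma_1(x+h)+\Gamma_1(x-h)\le2\Gamma_1(x)$ for all small $h$. By (2.2), $m_k(D,1)=d$.

Now take $\Phi\in\{\pm1\}^{r\times n'}$ from Lemma 2.3(b) with $N=4k$. Put $Y=\ker\Phi\cap\mathbf 1^\perp$. There is a matrix $A$ with at most $r+2k-1$ rows and kernel $D(\{0\}\times Y)$. A nonzero $w\in\ker AD$ has the form $(t\mathbf 1_{2k-1},y)$, where
$$0\ne y=t\mathbf 1_{n'}/n'+y_0,\qquad y_0\in Y.$$
We have $|t|\le\|y\|_1$ and $\|y_0\|_1\le2\|y\|_1$. Hence $\|y\|_\infty\le(\frac1{n'}+\frac1{8k})\|y\|_1\le\frac1{4k}\|y\|_1$. For $q<1$, this gives
$$\|y\|_q^q\ge4k\|y\|_\infty^q,\qquad\|y\|_q^q\ge(4k)^{1-q}\|y\|_1^q>|t|^q.$$
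Let $|T|\le k$. If $T$ lies in the first $2k-1$ coordinates, the second inequality gives $\|w_T\|_q^q<\|w_{T^c}\|_q^q$. Otherwise $T$ contains at most $k-1$ of those coordinates, and the first inequality gives the same conclusion. Thus Definition 2.1 holds with $u=0$. □

We now prove a converse to Theorem 3.1. The function $f$ below specifies which of the numbers $m_1,\dots,m_s$ is required at each exponent. Its value $0$ marks the exponents at which Gaussian measurements are to succeed.

**Theorem 3.3.** *Let $k\ge2$, $0<a<1$ and $s\ge1$. Let $f:(a,1]\to\{0,1,\dots,s\}$ be a lower semicontinuous step function. There is a constant $C=C(k,a,f)$ with the following property. For all integers $m_1<\dots<m_s=d$ with*
$$d\ge2,\qquad m_1\ge C\log d,\qquad m_{j+1}-m_j\ge C\quad(1\le j<s),$$
*there is a frame $D\in\mathbb R^{d\times n}$, with $n\le d+C$, such that:*

*(a) If $f(q)\ge1$, then $m_k(D,q)=m_{f(q)}$. This number of rows is attained by a matrix satisfying the $k$-$D$-SNSP$_q$.*

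*(b) With probability at least $1-2e^{-c_0m}$, a standard Gaussian matrix with $m\ge C\log d$ rows satisfies the $k$-$D$-SNSP$_q$ simultaneously for all $q$ with $f(q)=0$. Here $c_0>0$ is an absolute constant.*

*The frame can be chosen Parseval. If $k\ge4$, it can instead be chosen unit-norm, with frame bounds $1/3$ and $3$ and coherence at most $6/(k-2)$.*

*Proof.* The kernel of $D$ will be a small perturbation of a direct sum of switches. When the functional of a switch is nonzero, the perturbation spreads the representation over a prescribed number of atoms.

**Step 1: the switches.** For $1\le j\le s$, the set $\{f\ge j\}$ is relatively open in $(a,1]$ and has finitely many components. For a component $(b_1,b_2)$, take the switch of Lemma 2.7(a). For a component $(b,1]$, take the switch of Lemma 2.7(a) for $(b,1)$ and also the switch of Lemma 2.7(b). Give these switches the *level* $j$.

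Index all the switches by $i$, with data $V_i\subset\mathbb R^{G_i}$, $\tau_i$, $I_i$, $J_i$ and level $j_i$. Then

$$q\in I_i\ \Longrightarrow\ j_i\le f(q). \tag{3.3}$$

Moreover, if $f(q)\ge1$, some switch of level $f(q)$ has $q\in J_i$. Put
$$N=k+\sum_i|G_i|,\qquad\delta_j=\sum_{j_i\le j}\dim V_i,\qquad n=d+\delta_s .$$
The numbers $N$ and $\delta_j$ depend only on $k,a,f$. Take $n_0,\theta,\Psi$ from Lemma 2.4.

Choose $C$ large enough that the hypotheses give $m_1\ge N+n_0$ and $m_{j+1}-m_j\ge N$. We can then choose sets
$$\emptyset=\Omega_0\subset\Omega_1\subset\dots\subset\Omega_s=\{1,\dots,n\},\qquad|\Omega_j|=m_j+\delta_j,$$
and place pairwise disjoint sets $G_i\subseteq\Omega_{j_i}\setminus\Omega_{j_i-1}$ and $H\subseteq\Omega_1$, with $|H|=n_0$. We regard $\theta$ and $\Psi e$ as vectors supported on $H$.

Let $V=\bigoplus_iV_i\subset\mathbb R^n$. Write $V_{\le j}$ and $V_{>j}$ for the sums over the indicated levels. Extend each $\tau_i$ to $V$ by zero on the other summands.

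**Step 2: the frame.** For a vector $\eta\in\mathbb R^n$, define
$$\iota(v)=v+\sum_i\tau_i(v)\,\eta_{\Omega_{j_i}},\qquad\sigma_l(v)=\sum_{j_i\ge l}\tau_i(v)\qquad(v\in V).$$
Thus $\iota(v)=v+\sigma_l(v)\eta$ on $\Omega_l\setminus\Omega_{l-1}$. We choose $\eta$ so that $\eta_H$ is a positive multiple of $\theta$,
$$\|\eta\|_a^a\le\tfrac14,\qquad\|\eta\|_2\le\tfrac1{50N},$$
and the following condition holds.

> **(G)** If $1\le j\le s$, $z$ is a test vector of one of the switches, $v\in V_{\le j}$, and $\sigma_1(v),\dots,\sigma_j(v)$ are all nonzero, then $z-\iota(v)$ has at most $\delta_j$ zero entries in $\Omega_j$.

Condition (G) holds for almost every choice of $\eta_{H^c}$. Indeed, under its hypotheses $z-\iota(v)$ has no zeros in $H$. Suppose it vanishes on $S\subseteq\Omega_j\setminus H$, where $|S|=\delta_j+1$. Then
$$\eta_p=\frac{z_p-v_p}{\sigma_l(v)}\qquad\big(p\in S\cap(\Omega_l\setminus\Omega_{l-1}),\ l\le j\big).$$
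So $\eta_S$ lies in the image of a smooth map from an open subset of a $\delta_j$-dimensional space into $\mathbb R^{\delta_j+1}$. This image has measure zero, and there are only countably many triples $(j,z,S)$.

By (S1), $\|\iota(v)-v\|_2\le\|v\|_\infty/50$. Hence $\iota$ is injective, and $K=\iota(V)$ has codimension $d$. Also, every $u\in K$ satisfies
$$\|u\|_\infty^2\le\Big(\frac{51}{49}\Big)^2\frac{\|u\|_2^2}{\kappa}\le\frac{9}{8\kappa}\|u\|_2^2 .$$
Let $D$ be a Parseval frame with kernel $K$. If $k\ge4$, then $\kappa\ge\max\{3,k-2\}$, and we may instead take the frame of Lemma 2.5.

For $q\in(a,1]$, put $\omega(v)=\sum_i|\tau_i(v)|^q$. By (S1) and the choice of $\eta$,

$$\omega(v)\le\|v\|_q^q,\qquad\|\iota(v)-v\|_q^q\le\tfrac14\omega(v). \tag{3.4}$$

**Step 3: the lower bound in (a).** Let $f(q)=j\ge1$. Choose a switch $i_0$ of level $j$ with $q\in J_{i_0}$, and take its test vector $z$ from (S3). Let $v\in V$ be any minimizer of $\|z-\iota(v)\|_q^q$. We check the hypotheses of (G).

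Write $v=v^-+v^+$ with $v^-\in V_{\le j}$ and $v^+\in V_{>j}$. The vector $z-\iota(v^-)$ is supported in $\Omega_j$, and $v^+$ is supported outside it. By (3.4),
$$\|z-\iota(v)\|_q^q\ge\|z-\iota(v^-)\|_q^q+\tfrac34\|v^+\|_q^q .$$
Hence $v^+=0$.

Next write $v=v'+v''$, where $v'$ is the component in $V_{i_0}$. Minimality and (3.4) give

$$\begin{aligned}\|z-v'\|_q^q+\tfrac34\omega(v'')-\tfrac14\omega(v')&\le\|z-\iota(v)\|_q^q\\&\le\|z-\iota(v')\|_q^q\le\|z-v'\|_q^q+\tfrac14\omega(v').\end{aligned} \tag{3.5}$$

Thus $\omega(v'')\le\frac23\omega(v')$. If $\omega(v')=0$, the first inequality in (3.5) shows that the minimum is at least $\operatorname{dist}_q(z,V_{i_0}^0)$. But (S3) and (3.4) provide a smaller value. So $\omega(v')>0$, and for every $l\le j$,
$$|\sigma_l(v)|^q\ge\omega(v')-\omega(v'')>0 .$$

By (G), every optimal representation of $Dz$ has at least $|\Omega_j|-\delta_j=m_j$ nonzero entries. If a matrix with $m$ rows recovers $Dz$, then Lemma 2.2, applied to (1.2), gives an optimal representation with at most $m$ nonzero entries. Therefore $m_k(D,q)\ge m_j$.

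**Step 4: an estimate when (S2) applies to every switch.** Suppose that $z\in\Sigma_k$ satisfies

$$q\notin I_i\quad\text{or}\quad z_{G_i}\in\Sigma_{k-1}\qquad\text{for every }i. \tag{3.6}$$

Let $v\in V$, and let $g\in\mathbb R^n$ be $N$-flat. We have $z-v\in\Sigma_N$ and $\bigoplus_iV_i^0\subseteq K$. Applying (3.4), Lemma 2.3(a) and then (S2) in each switch, we obtain

$$\begin{aligned}\|z-\iota(v)-g\|_q^q&\ge\|z-v\|_q^q+\tfrac12\|g\|_q^q-\tfrac14\omega(v)\\&\ge\operatorname{dist}_q(z,K)+\tfrac12\|g\|_q^q .\end{aligned} \tag{3.7}$$

**Step 5: the upper bound in (a).** Again let $f(q)=j\ge1$. Define
$$Y=\{e\in\mathbb R^n:\ e_{\Omega_j}=0,\ e\perp V_{>j}\},\qquad g(e)=e+\Psi e .$$
Then $\dim Y=n-|\Omega_j|-(\delta_s-\delta_j)=d-m_j$. We claim that

$$\|z-\iota(v)-g(e)\|_q^q\ge\operatorname{dist}_q(z,K)+\tfrac12(\|e\|_1/N)^q \tag{3.8}$$

for all $z\in\Sigma_k$, $v\in V$ and $e\in Y$.

The vector $g(e)$ is $N$-flat by Lemma 2.4. So if (3.6) holds, the claim follows from (3.7).

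Otherwise, $z$ is supported in a single $G_i$ with $q\in I_i$. By (3.3), this set lies in $\Omega_j$. Split $v=v^-+v^+$ as in Step 3. Using (3.4) and separating $\Omega_j$ from its complement gives

$$\|z-\iota(v)-g(e)\|_q^q\ge\|z-\iota(v^-)-\Psi e\|_q^q+\|v^++e\|_q^q-\tfrac14\omega(v^+). \tag{3.9}$$

On $H$, the vector $z-\iota(v^-)$ is a multiple of $\theta$. By (2.4), the first term on the right is at least
$$\operatorname{dist}_q(z,K)-\tfrac14(\|e\|_1/N)^q .$$
For each switch $i$ of level greater than $j$, the vectors $v_{G_i}$ and $e_{G_i}$ are orthogonal. Hence
$$\|v_{G_i}+e_{G_i}\|_q\ge\|v_{G_i}+e_{G_i}\|_2\ge\max\{|\tau_i(v)|,\ \|e_{G_i}\|_1/N\}.$$
Summing $q$th powers, and including the remaining coordinates of $e$, gives
$$\|v^++e\|_q^q\ge\max\{\omega(v^+),\ (\|e\|_1/N)^q\}.$$
The last two terms of (3.9) therefore total at least $\frac34(\|e\|_1/N)^q$. This proves (3.8).

Taking $z=0$ in (3.8) shows that $g(e)\in K$ only if $e=0$. So $Dg(Y)$ has dimension $d-m_j$. Let $A\in\mathbb R^{m_j\times d}$ have this kernel. Every vector of $\ker AD$ has the form $\iota(v)+g(e)$, and its image under $D$ depends linearly on $e$ alone. Thus (3.8) implies (2.3), and (a) is proved.

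**Step 6: Gaussian matrices.** We use Gordon's escape theorem [9], in the form of [15, Theorem 9.4.7]. It gives absolute constants $C_0,c_0>0$ such that, if a symmetric subset of the unit sphere has Gaussian width $w$ and $m\ge C_0w^2$, then the kernel of a standard Gaussian $m\times d$ matrix misses that set with probability at least $1-2e^{-c_0m}$.

Apply this to
$$\mathcal T=\{Dg:\ \|g\|_1\le7N,\ \|Dg\|_2=1\}.$$
The columns of $D$ have norm at most $1$, so the width is at most $7N\sqrt{2\log(2n)}$. After enlarging $C$, we have $\ker A\cap\mathcal T=\emptyset$ with the stated probability.

On this event, write any vector of $\ker AD$ as $\iota(v)+g$ with $g\perp K$. Then $Dg\in\ker A$, and the lower frame bound gives $\|Dg\|_2\ge\|g\|_2/\sqrt3$. If $g\ne0$, it follows that
$$\|g\|_1>7N\|Dg\|_2\ge4N\|g\|_2 .$$
So $g$ is $N$-flat. If $f(q)=0$, then (3.6) holds for every $z\in\Sigma_k$, by (3.3). Hence (3.7) implies (2.3). The event does not depend on $q$, which proves (b). □

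Together, the two theorems determine which arrangements of large jumps can occur on $(a,1)$.

**Corollary 3.4.** *Let $k\ge2$ and $0<a<1$, and let $f:(a,1)\to\{1,\dots,s\}$ be any function. The following are equivalent.*

*(a) There are a frame $D$ and integers $m_1<\dots<m_s$, with all consecutive differences greater than $k$, such that $m_k(D,q)=m_{f(q)}$ on $(a,1)$.*

*(b) The function $f$ is a lower semicontinuous step function.*

*Proof.* Under (a), Theorem 3.1 shows that $f$ is a step function. If $f(q_0)>\liminf_{q\to q_0}f(q)$, the gaps would contradict (3.1). Under (b), set $f(1)=0$ and apply Theorem 3.3 with $m_j=jm_1$ and $m_1$ large. □

**Corollary 3.5.** *Let $k\ge2$ and $0<a<1$. Let $E$ be a finite union of points and intervals that is relatively closed in $(a,1]$. There is $C=C(k,a,E)$ such that every sufficiently large dimension $d$ admits a Parseval frame with the following properties.*

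*(a) With probability at least $1-2e^{-c_0m}$, a standard Gaussian matrix with $m\ge C\log d$ rows gives exact and stable recovery of order $k$ by $l_q$-synthesis for all $q\in E$.*

*(b) For every $q\in(a,1]\setminus E$ and every matrix with fewer than $d$ rows, $l_q$-synthesis fails to recover some signal in $D\Sigma_k$.*

*Proof.* Apply Theorem 3.3 with $s=1$, $m_1=d$ and $f$ the indicator of $(a,1]\setminus E$. Stability follows from [18, Theorem 3.2]. □

**Remark 3.6.** (a) The choice $E=\{1\}$ gives an exponential separation in favour of convex synthesis. For $a<1/2$, the choice $E=\{1/2\}$ gives a frame for which $1/2$ is the only exponent in $(a,1]$ that permits undersampling. The choice $E=(a,1]\setminus\{1/2\}$, which is not closed, is ruled out for large $d$ by (3.1).

(b) The coherence bound in Theorem 3.3 is optimal up to an absolute factor. A unit-norm frame with coherence below $1/(2k-1)$ has the classical null space property of order $k$ at $q=1$ [7], and hence at all smaller exponents [10]. Each $k$-sparse vector is then the unique optimal representation of its image. Signal recovery coincides with coefficient recovery by $AD$, so $m_k(D,\cdot)$ is nondecreasing by [10].

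## 4 Conclusion

For sparsity in a basis, lowering $q$ never increases the number of measurements needed for uniform exact recovery. For synthesis with frames, lowering $q$ can raise this number from $O(\log d)$ to $d$, even with the best sensing matrix. For $k\ge2$, the possible arrangements of well-separated values on an interval $(a,1)$ with $a>0$ are exactly the lower semicontinuous step functions. At $q=1$, jumps of size $d-O(\log d)$ occur in both directions.

Our construction fixes $a>0$, and its constants have not been optimized. It does not decide which sequences of small jumps can occur, or whether the term $k$ in (3.1) is best possible. The lower bounds concern exact recovery and do not assert that the reconstruction error is large.
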